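# The Chow Parameters Problem in polylogarithmic parallel time and nearly linear work

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear threshold function (LTF) on $\{-1,1\}^n$ is determined by its mean and its $n$ correlations with the coordinates. Recovering it from these numbers is the *Chow Parameters Problem*. De, Diakonikolas, Feldman and Servedio solved this problem to error $\epsilon$ in randomized time $\tilde O(n^2)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$, using quasi-polynomially many successive boosting steps.

We give a deterministic algorithm with **parallel time $O(\log n)+\mathrm{polylog}(1/\epsilon)$** and total work $\tilde O(n)+\mathrm{poly}(1/\epsilon)$. Its input precision and output weights obey bounds of the same form as before. It follows that the problem can be solved in space $O(\log n)+\mathrm{polylog}(1/\epsilon)$. The method also properly learns LTFs from uniform random examples with polynomial work and polylogarithmic depth.

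The proof has two parts. A structural result shows that if a subspace contains no good weight vector, then a certificate of this fact yields a few new directions that bring the subspace substantially closer to one. An algorithm then searches only inside these subspaces, whose dimension stays polylogarithmic.

## 1 Introduction

### 1.1 Background and motivation.

We give each point of the hypercube an extra coordinate $x_0=1$, and write $X_n=\{1\}\times\{-1,1\}^n$ and $d=n+1$. A *linear threshold function* is a function $f(x)=\mathrm{sign}(w\cdot x)$ on $X_n$, where $w\in\mathbb R^d$ and $\mathrm{sign}(0)=1$. A function is *bounded* if its values lie in $[-1,1]$. The *Chow vector* of $f$ is
$$\chi_f=\mathbf E[f(x)\,x]=(\hat f(0),\dots,\hat f(n)),$$
and $\mathrm{dist}(f,g)=\mathbf E|f-g|$. Expectations are uniform unless another distribution is named.

Chow [Cho61] proved that an LTF shares its Chow vector with no other Boolean function. The corresponding computational task arises in circuit design, in learning, and in the design of voting rules with prescribed influences.

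> **The Chow Parameters Problem.** From a sufficiently precise estimate of $\chi_f$, where $f$ is an unknown LTF, compute the weights of an LTF that differs from $f$ on at most an $\epsilon$ fraction of inputs.

**Motivation and Prior Work.** O'Donnell and Servedio [OS11] gave an algorithm that is polynomial in $n$ and doubly exponential in $\mathrm{poly}(1/\epsilon)$. De, Diakonikolas, Feldman and Servedio [DDFS14] reduced the time to $\tilde O(n^2)\cdot 2^{O(\log^3(1/\epsilon))}$, which is the best published bound we know. Later papers treat polynomial threshold functions [DK19] and incomplete Chow vectors [BDSV20]. The recent noise-tolerant learners for LTFs on the cube [CKSV25, DIM26] are fully polynomial, but they need labeled examples, which a Chow vector does not supply.

We ask how much of the computation must be sequential. The problem can be written as a convex program, but the two usual ways of solving it both take many steps.

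- The step count of boosting and gradient methods is polynomial in the norm of the solution, and this norm can be superpolynomial in $1/\epsilon$ [DDFS14, §7.2]. Long and Servedio [LS13] show that black-box boosting gains nothing from parallel calls to the weak learner. Their parallel algorithm for margin $\gamma$ takes time $\tilde O(1/\gamma)+O(\log n)$.
- Cutting-plane methods depend only logarithmically on the norm, but their step count is polynomial in the dimension. A generic remedy is unlikely, since linear programming is P-complete [DLR79].

### 1.2 Our results.

Parallel time and work mean the depth and size of uniform Boolean circuits of fan-in two.

**Theorem 1 (Main, informal statement).** *Given the Chow vector of an LTF $f$ to Euclidean precision $2^{-O(\log^3(1/\epsilon))}$, a deterministic algorithm with*
$$\text{depth } O(\log n)+\mathrm{polylog}(1/\epsilon)\qquad\text{and}\qquad\text{size }\tilde O(n)+\mathrm{poly}(1/\epsilon)$$
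*outputs an LTF $f^*$ with $\Pr[f\ne f^*]\le\epsilon$. The weights of $f^*$ are integers of magnitude at most $\sqrt n\cdot2^{O(\log^3(1/\epsilon))}$.*

Run sequentially, this is a fully polynomial scheme, as requested in [DDFS14, §9]. The main point of the theorem is the depth, which falls from quasi-polynomial to polylogarithmic in $1/\epsilon$. In particular, for some absolute constant $c>0$, error $2^{-(\log n)^c}$ is attainable in $\mathrm{NC}^1$, and hence in logarithmic space. The exponents in our bounds are large and we have not optimized them. We do not improve the required precision.

With labeled examples, the method needs no high-precision estimates.

**Theorem 2 (Parallel learning).** *There is an algorithm of size $\mathrm{poly}(n/\epsilon)$ and depth $\mathrm{polylog}(n/\epsilon)$ that, given $\mathrm{poly}(n/\epsilon)$ uniform examples labeled by an LTF $f$, outputs with probability at least $9/10$ an LTF $f^*$ with $\Pr[f\neq f^*]\le\epsilon$.*

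**Techniques.** We run the ellipsoid method only in subspaces of polylogarithmic dimension, where its sequential nature is harmless. The structural result explains how to find a subspace that contains a solution. The algorithmic result carries out the search with small depth.

### 1.3 The main structural result.

In this subsection $\mathbf E$, $\chi$ and $\mathrm{dist}$ refer to an arbitrary distribution $\mu$ on $X_n$, and $f$ is any bounded function. Put $\ell(t)=\max(1,|t|)$ and define the *loss*
$$\Psi_f(w)=\mathbf E[\ell(w\cdot x)]-w\cdot\chi_f .$$
It depends on $f$ only through $\chi_f$. Small loss implies that $\mathrm{sign}(w\cdot x)$ is close to $f$ (Fact 10).

A *pair* $(g,\phi)$ consists of two functions on $X_n$ with $\phi\ge0$ and $|g|+\phi\le1$. It describes a randomized classifier that abstains with probability $\phi(x)$ and has mean output $g(x)$. Each pair gives an affine lower bound on the loss,
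$$\Lambda_{g,\phi}(w)=\mathbf E[\phi]-w\cdot(\chi_f-\chi_g).$$
We write $\mathbf E_\phi[F]=\mathbf E[\phi F]/\mathbf E[\phi]$, and $\Delta(w,U)$ for the Euclidean distance from $w$ to a linear subspace $U$.

**Definition 3.** The distribution $\mu$ is *$(T,\zeta)$-tame* if $\mathbf E[(|p(x)|-T)_+]\le\zeta$ for every multilinear polynomial $p(x_1,\dots,x_n)$ of degree at most two whose coefficient vector has norm at most one. A subspace $U$ *$(D,K)$-captures* $\phi$ if
$$\Delta(w,U)\le D\cdot\mathbf E_\phi[\ell(w\cdot x)]\qquad\text{whenever }\|w\|\le K.$$

**Theorem 4 (Main Structural Result).** *Let $T,D,K\ge1$ and $L\ge\epsilon>0$. Let $\mu$ be $(T,\epsilon/8)$-tame, and let $w^\circ$ satisfy $\|w^\circ\|\le K$ and $\Psi_f(w^\circ)\le\epsilon/32$. Let $V$ be a subspace, and let $Q=-Q\subseteq V$ contain all vectors of $V$ of norm at most $4K$. Suppose that*

- *some $v\in Q$ has $\Psi_f(v)\le L$, and*
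- *some pair $(g,\phi)$ has $\Lambda_{g,\phi}\ge L/8$ throughout $Q$.*

*Let $\|\tilde m-(\chi_f-\chi_g)\|\le\epsilon/(32K)$, let $U$ be a subspace that $(D,K)$-captures $\phi$, and put $V'=V+\mathbb R\tilde m+U$. Then*
$$1+\Delta(w^\circ,V)^2\ \ge\ \bigl(1+(210\,TD)^{-2}\bigr)\bigl(1+\Delta(w^\circ,V')^2\bigr).$$

For the uniform distribution, $T$, $D$ and $\dim U$ can all be taken polynomial in $\log(dK/\epsilon)$ (Lemma 13). So only polylogarithmically many such enlargements can occur.

**Discussion.** The residual $\chi_f-\chi_g$ is the update direction of [DDFS14]. The space $U$ comes from the small eigenvalues of a second-moment matrix. Subspaces built from first and second moments appear in [DKKTZ20].

The closest precedent is the noise-tolerant learner of Diakonikolas, Iakovidis and Ma [DIM26]. They show that a good weight vector lies near the bottom eigenspace of the second-moment matrix of the misclassified examples, and they bound their number of rounds by the logarithm of the weight bound of [DDFS14]. Each of their rounds solves a convex program in all $n$ dimensions, and their proper variant enumerates over the eigenspaces in quasi-polynomial time. Theorem 4 needs optimization only within $V$, and it uses the abstention region, which is known without labels.

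### 1.4 The algorithmic component.

**Theorem 5 (Main Algorithmic Result).** *Let $K\ge2$, $0<\epsilon\le1/2$ and $b=\log_2(dK/\epsilon)$. Let $f$ be bounded, and suppose that under the uniform distribution some $w^\circ$ with $\|w^\circ\|\le K$ has $\Psi_f(w^\circ)\le\epsilon/32$. There is a deterministic algorithm of depth $\mathrm{poly}(b)$ and size $\mathrm{poly}(d,1/\epsilon,b)$ that, given $\alpha$ with $O(b)$-bit entries and $\|\alpha-\chi_f\|\le\epsilon/(1600Kd)$, outputs $v$ with $\Psi_f(v)\le\epsilon$ and $\|v\|\le8K\sqrt d$.*

**Discussion.** The function $\Psi_f$ is a matching loss in the sense of [AHW95]. In [CKSV25] such losses are minimized on a sample by the ellipsoid method, to obtain logarithmic dependence on $K$. Our cuts must be accurate to about $1/K$, which is too fine for sampling. We compute them exactly, by rounding and dynamic programming as in knapsack counting [Dye03]. A bound on the number of subset sums (Lemma 9) lets us choose a rounding scale at which this is affordable.

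**Organization.** Section 2 collects tools. Sections 3 and 4 prove Theorems 4 and 5. Section 5 reduces the number of variables to $\mathrm{poly}(1/\epsilon)$ and proves Theorem 1. Section 6 treats learning, and Section 7 lists open problems.

## 2 Mathematical Preliminaries

### 2.1 Structural and probabilistic facts.

**Theorem 6** ([DDFS14, Theorem 7]). *There is a constant $C$ such that the following holds for $0<\eta\le1/2$, with $\kappa_0(\eta)=2^{-C\log^3(1/\eta)}$. If $f$ is an LTF, $g$ is bounded and $\|\chi_f-\chi_g\|\le\kappa_0(\eta)$, then $\mathrm{dist}(f,g)\le\eta$.*

Let $W_1(Y,Y')$ be the minimum of $\mathbf E|Y-Y'|$ over all couplings. The mean central limit theorem [Gol10] gives the following bound.

**Fact 7.** *For independent uniform signs $y_i$ and any real vector $c$, we have $W_1\bigl(\sum_i c_iy_i,\ \mathcal N(0,\|c\|^2)\bigr)\le\max_i|c_i|$.*

**Fact 8.** *For $0<\zeta\le 1/2$, the uniform distribution is $(O(\log(1/\zeta)),\zeta)$-tame. If $\mu$ is $(T,\zeta)$-tame and $|\psi|\le r$ on its support, then*
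$$\|\mathbf E[\psi x]\|\le T\,\mathbf E|\psi|+\zeta r,\qquad \|\mathbf E[\psi\,(xx^{\mathsf T}-I)]\|_F\le\sqrt2\,(T\,\mathbf E|\psi|+\zeta r).\tag{1}$$

*Proof.* Under the uniform distribution, hypercontractivity [O'D14, Theorem 9.21] gives $\mathbf E|p|^q\le q^q$ for $q\ge2$. With $T=2q$ we get $\mathbf E(|p|-T)_+\le\mathbf E|p|^q/T^{q-1}\le q2^{1-q}$, which proves the first claim.

For a tame distribution, $\mathbf E[\psi p]\le T\,\mathbf E|\psi|+\zeta r$. Maximizing over $p$ bounds the norm of the vector of correlations of $\psi$ with the monomials of degree at most two. Each monomial occurs at most once in $x$ and at most twice in $xx^{\mathsf T}-I$. ∎

**Lemma 9.** *Let $a\in\mathbb Z^d$ and $\rho=\max_t\Pr[a\cdot x=t]$. Then $a\cdot x$ takes at most $\rho^{-202}$ values on $X_n$.*

Nederlof et al. [NPSW21] and Jain, Sah and Sawhney [JSS21] studied this trade-off, and the latter conjecture that the right exponent is $2$. Their bounds are too weak for our use, so Appendix A proves the lemma in full.

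### 2.2 Useful facts about the loss.

The *pair of $w$* is given by $\phi(x)=\mathbf 1\{|w\cdot x|\le1\}$ and $g(x)=(1-\phi(x))\,\mathrm{sign}(w\cdot x)$.

**Fact 10.** *For every distribution and every bounded $f$:*

1. *$\Psi_f$ is convex, and $\Lambda_{g,\phi}(w)\le\Psi_f(w)$ for every pair, with equality for the pair of $w$.*
2. *$\mathrm{dist}(f,\mathrm{sign}(w\cdot x))\le2\Psi_f(w)$.*

*Under the uniform distribution, $\Psi_f$ and $\Lambda_{g,\phi}$ are $2$-Lipschitz.*

*Proof.* Item 1 follows from $\phi+gt\le\phi+(1-\phi)|t|\le\ell(t)$. For item 2, we claim that $\ell(t)-yt\ge|y-\mathrm{sign}(t)|/2$ for $y\in[-1,1]$. Both sides are affine in $y$ on this interval, and the inequality holds at $y=\pm1$. The Lipschitz bounds follow from $\mathbf E|w\cdot x|\le\|w\|$. ∎

### 2.3 Useful facts about parallel computation.

Our circuits are logspace-uniform and have unrestricted fan-out. Multiplication and iterated addition have logarithmic depth. Sorting, rational arithmetic, determinants, matrix inverses and matrix powers (with unary exponent) have polynomial size and polylogarithmic depth in the input length [Coo85]. A sequential computation of $t$ steps has circuits of size and depth $\mathrm{poly}(t)$.

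We use the ellipsoid method in the following form [GLS88, §3.2].

**Fact 11.** *Let $\mathcal C=[-R,R]^r$, where $R\ge 2$, and let $0<\tau<1$. Suppose a procedure answers each rational query in $\mathcal C$ either by halting or by giving a linear inequality, with $p$-bit coefficients, that the query violates. In $\mathrm{poly}(r,p,\log(R/\tau))$ steps one can either make the procedure halt, or collect inequalities whose common solutions in $\mathcal C$ have volume less than $\tau^r\,\mathrm{vol}(\mathcal C)$.*

## 3 Proof of Theorem 4

### 3.1 Informal overview of the proof.

Let $u$ be the component of $w^\circ$ orthogonal to $V$. Let $A$ be the average size of $w^\circ\cdot x$ where the pair abstains. The calculation behind Chow's theorem shows that $w^\circ$ has inner product at least about $A\,\mathbf E\phi$ with the residual $\chi_f-\chi_g$. The residual is nearly orthogonal to $V$, so this inner product must come from $u$. Its norm is at most about $\mathbf E\phi$. Hence, if $A$ is comparable to $\|u\|$, adding the residual to $V$ removes a noticeable part of $u$.

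If instead $A$ is much smaller than $\|u\|$, then $w^\circ\cdot x$ nearly vanishes on a region of measure $\Omega(\epsilon)$. On the cube only polylogarithmically many directions can behave this way, and $U$ accounts for all of them.

### 3.2 Useful technical tools.

We first show that capturing subspaces exist and can be computed.

**Lemma 12.** *Let $T\ge1$ be an integer and $K\ge2$. Let $\Sigma$ be a rational positive semidefinite $d\times d$ matrix with trace $d$ and $\|\Sigma-I\|_F\le3T$. One can compute at most $36T^2$ vectors, with $O(T^2\log(dK))$-bit dyadic entries, whose span $U$ satisfies*
$$\Delta(w,U)\le q\|\Sigma w\|+1\qquad\text{whenever }\|w\|\le K,$$
*where $q=O(T^2\log(dK))$. For input length $s$, the size is $\mathrm{poly}(s,T,\log K)$ and the depth is $\mathrm{poly}(\log s,T,\log K)$.*

*Proof.* At most $k=36T^2$ eigenvalues of $\Sigma$ are below $1/2$. Put $\eta=1/(4dK)$, $q=\lceil2(k+1)\ln(1/\eta)\rceil$ and $P=(I-\Sigma/d)^{dq}$. An eigenvalue $\lambda\in[0,d]$ of $\Sigma$ becomes an eigenvalue of $P$ between $\max(0,1-q\lambda)$ and $e^{-q\lambda}$. Hence $\|w-Pw\|\le q\|\Sigma w\|$, and at most $k$ eigenvalues of $P$ exceed $\eta^{k+1}$.

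Round the entries of $P$ to obtain $\tilde P$ within $\eta^{k+1}$ of $P$ in operator norm. All singular values of $\tilde P$ are at most $2$, and at most $k$ of them exceed $2\eta^{k+1}$. So any $k+1$ columns of $\tilde P$ span a parallelepiped of volume at most $(2\eta)^{k+1}$.

Select $k$ columns greedily, each as far as possible from the span of the earlier ones, and stop early if they span all columns. Let $U$ be their span. The successive distances are nonincreasing and their product is a volume. Considering one further greedy step therefore shows that every column is within $2\eta$ of $U$. Thus
$$\Delta(w,U)\le\|w-Pw\|+\|(P-\tilde P)w\|+2\eta\|w\|_1\le q\|\Sigma w\|+1.$$
The computation consists of one matrix power and $k$ rounds of Gram determinants. ∎

**Lemma 13.** *Let $\mu$ be uniform, and let $K,\epsilon,b$ be as in Theorem 5. Suppose $0\le\phi\le1$ and $\mathbf E\phi\ge\epsilon/8$. Then Lemma 12 applies to $\Sigma=\mathbf E_\phi[xx^{\mathsf T}]$ with $T=O(b)$. The resulting subspace has dimension $O(b^2)$ and $(D,K)$-captures $\phi$ with $D=O(b^4)$.*

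*Proof.* Take $\zeta=\epsilon/(8dK)$ and an integer $T=O(b)$ from Fact 8. By (1) with $\psi=\phi$, we have $\|\Sigma-I\|_F\le\sqrt2(T+1)\le3T$.

Let $\|w\|\le K$ and $A=\mathbf E_\phi[\ell(w\cdot x)]\ge1$. By (1) with $\psi=\phi\,(w\cdot x)$ and $r=dK$, we have $\|\Sigma w\|\le TA+1$. So $\Delta(w,U)\le q(TA+1)+1\le3qTA$. ∎

### 3.3 Proof of Theorem 4.

Put $\beta=\mathbf E\phi$ and $m=\chi_f-\chi_g$. The hypothesis on $\Lambda_{g,\phi}$, applied at $0$ and at $\pm w$, gives
$$\beta\ge L/8\ge\epsilon/8,\qquad |w\cdot m|\le\beta\quad\text{for all }w\in Q.\tag{2}$$

*The residual is short.* We have $\Psi_f(v)\le8\beta$ and $\Psi_g(v)=\Psi_f(v)+v\cdot m\le9\beta$. Applying Fact 10(2) to both $f$ and $g$ gives $\mathrm{dist}(f,g)\le34\beta$. Then (1) with $\psi=f-g$ gives $\|m\|\le34T\beta+2\beta$. Since $\|\tilde m-m\|\le\beta/(4K)$, we obtain
$$\|\tilde m\|\le37T\beta.\tag{3}$$

*The residual is correlated with the missing component.* Write $t=w^\circ\cdot x$ and $A=\mathbf E_\phi[\ell(t)]\ge1$. We have $\mathbf E[ft]=\mathbf E\ell(t)-\Psi_f(w^\circ)$ and $gt\le(1-\phi)\ell(t)$. Therefore
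$$w^\circ\cdot m\ge\mathbf E[\phi\,\ell(t)]-\Psi_f(w^\circ)\ge\beta A-\beta/4.$$
Decompose $w^\circ=v^\circ+u$ with $v^\circ\in V$ and $u\perp V$. Since $4v^\circ\in Q$, (2) gives $|v^\circ\cdot m|\le\beta/4$. Also $|u\cdot(\tilde m-m)|\le\beta/4$. Hence
$$u\cdot\tilde m\ge\beta A-3\beta/4\ge\beta A/4.\tag{4}$$

*Combining the two enlargements.* Let $s=\|u\|=\Delta(w^\circ,V)$ and $s'=\Delta(w^\circ,V')$. The space $V'$ contains $v^\circ$ and $\tilde m$, so (3) and (4) give
$$s^2-s'^2\ge\frac{(u\cdot\tilde m)^2}{\|\tilde m\|^2}\ge\frac{A^2}{(148T)^2}.$$
It also contains $U$, so $s'\le DA$ and $1+s'^2\le2D^2A^2$. Together these give $s^2-s'^2\ge(1+s'^2)/(210TD)^2$, which is the claim. ∎

## 4 The Algorithm and its Analysis

### 4.1 Algorithm and proof overview.

We work in the setting of Theorem 5 and put $\xi=\epsilon/100$. In this section, *efficient* means depth $\mathrm{poly}(b)$ and size $\mathrm{poly}(d,1/\epsilon,b)$. The *moments* of a pair are $\mathbf E\phi$, $\chi_g$ and $\mathbf E[\phi\,xx^{\mathsf T}]$.

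The algorithm stores a subspace $V$ with a rational orthogonal basis $e_1,\dots,e_r$, where $1\le\|e_i\|\le2$. It searches the box
$$Q=\Bigl\{\sum_i c_ie_i:\ |c_i|\le4K\Bigr\}.$$
This box contains the ball of radius $4K$ in $V$, and its points have norm at most $8K\sqrt d$. When $V$ grows we extend the basis, so the new box contains the old one.

> **SubspaceReconstruct.** Start with $V=\{0\}$, $v=0$ and $L=1$. While $L>\epsilon$, run the procedure of Lemma 15.
>
> (a) If it returns $v'\in Q$ with $\Psi_f(v')\le L/2$, replace $v$ by $v'$ and halve $L$.
>
> (b) If it returns a pair with $\Lambda_{g,\phi}\ge L/8$ on $Q$, let $\tilde m$ be $\alpha-\chi_g$ rounded to $O(b)$ bits per entry. Compute $U$ by Lemma 13, and replace $V$ by $V+\mathbb R\tilde m+U$.
>
> When the loop ends, output $v$.

It remains to compute cuts, to turn them into one of the two outcomes, and to count rounds.

### 4.2 Computing a cut.

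We may be unable to evaluate the loss at a long vector $w$. In that case we evaluate it at a shorter multiple of $w$ whose pair rarely abstains. This will serve equally well.

**Lemma 14.** *Given $w$ with $\mathrm{poly}(b)$-bit entries and $\|w\|\le8K\sqrt d$, one can efficiently compute $\theta\in(0,1]$ and the exact moments of a pair $(g,\phi)$ such that*

1. *$\Lambda_{g,\phi}(\theta w)\ge\Psi_f(\theta w)-\xi$, and*
2. *either $\theta=1$ or $\mathbf E\phi\le\xi$.*

*Proof.* Let $M=\lceil2d/\xi\rceil$ and $B=\lceil(4M+2d+1)/\xi\rceil^{202}$. For $j\ge0$, let $a^{(j)}$ be $M2^{-j}w$ with each entry rounded to a nearest integer. This vector is zero for some $j=O(b)$. Choose the least $j$ for which $a^{(j)}\cdot x$ takes at most $B$ values. Return $\theta=2^{-j}$ and the pair of $a^{(j)}/M$.

The functions $\Lambda_{g,\phi}$ and $\Psi_f$ agree at $a^{(j)}/M$, which is within $\xi/4$ of $\theta w$. Both are $2$-Lipschitz, so item 1 holds.

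Suppose $j>0$. Then $a^{(j-1)}\cdot x$ takes more than $B$ values. By Lemma 9, each value has probability at most $B^{-1/202}$. The entries of $a^{(j-1)}-2a^{(j)}$ lie in $\{-1,0,1\}$, so $\phi(x)=1$ implies $|a^{(j-1)}\cdot x|\le2M+d$. Hence $\mathbf E\phi\le(4M+2d+1)B^{-1/202}\le\xi$.

For the computation, treat all $j$ in parallel and place the coordinates at the leaves of a balanced binary tree. Each node lists the values of its partial sum with their multiplicities. It obtains this list by forming all pairwise sums from its children and merging equal values. Reject $j$ if a merged list has more than $B$ entries. This test is correct because a partial sum takes no more values than the whole sum. Repeating the computation with each choice of one or two coordinates fixed gives the moments. There are $O(\log d)$ levels, and each is efficient. ∎

### 4.3 Searching a subspace.

**Lemma 15.** *Suppose that $L\in(\epsilon,1]$, and that $r$ and the bit lengths of $L$ and of the entries of the $e_i$ are $\mathrm{poly}(b)$. One can efficiently find either $v'\in Q$ with $\Psi_f(v')\le L/2$, or the exact moments of a pair with $\Lambda_{g,\phi}\ge L/8$ on $Q$.*

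*Proof.* If $r=0$, return $(g,\phi)=(0,1)$. Otherwise apply Fact 11 in the coordinates $c_1,\dots,c_r$, with $\tau=\xi/(Kd)$.

On a query $w\in Q$, call Lemma 14. Substitute $\alpha$ for $\chi_f$ in $\Lambda_{g,\phi}$ and round the coefficients to $O(b)$ bits. This gives an affine function $\tilde\Lambda$ within $\xi$ of $\Lambda_{g,\phi}$ on $Q$. There are two cases.

- If $\tilde\Lambda(\theta w)\le0.4L$, then $\Psi_f(\theta w)\le0.4L+2\xi\le L/2$. Halt and return $\theta w$.
- Otherwise $\tilde\Lambda(w)>0.4L$. This is immediate if $\theta=1$. If $\theta<1$, then $\tilde\Lambda(0)\le2\xi<\tilde\Lambda(\theta w)$, so $\tilde\Lambda$ increases along the ray through $w$. Answer the query with the inequality $\tilde\Lambda\le0.4L$.

Suppose the procedure never halts, and let $\tilde\Lambda_1,\tilde\Lambda_2,\dots$ be the functions collected. Each is at most $18Kd$ on $Q$, because $\|\chi_f-\chi_g\|\le2\sqrt d$. If some $w_1\in Q$ had $\max_j\tilde\Lambda_j(w_1)\le0.2L$, then all of $(1-\tau)w_1+\tau Q$ would satisfy $\tilde\Lambda_j\le0.2L+18\xi\le0.4L$ for every $j$. This contradicts the volume bound in Fact 11.

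So $\min_Q\max_j\tilde\Lambda_j>0.2L$. By linear programming duality there are convex weights $\lambda_j$ with $\sum_j\lambda_j\tilde\Lambda_j\ge0.2L$ on $Q$. A linear program of size $\mathrm{poly}(b)$ finds them. The mixture $(g,\phi)=\sum_j\lambda_j(g_j,\phi_j)$ is a pair with $\Lambda_{g,\phi}\ge0.2L-\xi\ge L/8$ on $Q$. Its moments are the same mixture of the known moments.

There are $\mathrm{poly}(b)$ queries. Each needs one call to Lemma 14 and a change of coordinates. All remaining work takes $\mathrm{poly}(b)$ sequential steps. ∎

### 4.4 Proof of Theorem 5.

Since $\Psi_f(0)=1$, the conditions $v\in Q$ and $\Psi_f(v)\le L$ hold initially. Both steps preserve them, so the output is correct.

Step (a) occurs at most $\lceil\log_2(1/\epsilon)\rceil$ times. In step (b), the pair has $\mathbf E\phi=\Lambda_{g,\phi}(0)\ge\epsilon/8$. So Lemma 13 and Theorem 4 apply, with $T=O(b)$ and $D=O(b^4)$. The quantity $1+\Delta(w^\circ,V)^2$ starts at most $1+K^2$ and is never below $1$. Hence step (b) occurs $O(T^2D^2\log K)=O(b^{11})$ times, and $\dim V=O(b^{13})$ throughout.

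Bit lengths do not compound between rounds. Every generator added to $V$ has dyadic entries of $O(b^3)$ bits, whatever the round. The $e_i$ are obtained from these generators by Gram–Schmidt and scaling by powers of two. By the Gram determinant formulas, they have $\mathrm{poly}(b)$-bit entries and are efficiently computable. The algorithm thus consists of $\mathrm{poly}(b)$ efficient rounds. ∎

## 5 The Main Results

Applied directly to an LTF, Theorem 5 will give depth $\mathrm{polylog}(n/\epsilon)$ and size $\mathrm{poly}(n/\epsilon)$. To obtain the stated dependence on $n$, we first replace the variables of small influence by $\mathrm{poly}(1/\epsilon)$ new ones.

### 5.1 Weight vectors of small loss.

The idea that small weights can be taken proportional to their Chow parameters comes from [OS11]. We need a version that controls the loss.

**Lemma 16.** *Let $f$ be an LTF, $0<\eta\le1/2$ and $K\ge1/\kappa_0(\eta^2/2)$.*

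1. *Some $w$ with $\|w\|\le K$ has $\Psi_f(w)\le\eta$.*
2. *Let $\gamma=\eta^{10}$. Suppose $S\subseteq\{1,\dots,n\}$ and $|\hat f(i)|\le2\gamma$ for all $i\in S$. Put $H=\{0,\dots,n\}\setminus S$. Then there are $w_H$ with $\|w_H\|\le K$ and $\lambda\in[0,\eta^{-3}]$ such that $\Psi_f\bigl(w_H,\lambda(\chi_f)_S\bigr)\le3\eta$.*

*Proof.* Let $\Phi(w)=\mathbf E\sqrt{1+(w\cdot x)^2}-w\cdot\chi_f$, so that $\Phi\ge\Psi_f$. Since $\sqrt{1+t^2}=\max_{|y|\le1}(yt+\sqrt{1-y^2})$, the minimax theorem gives
$$\min_{\|w\|\le K}\Phi(w)=\max_{g\text{ bounded}}\Bigl(\mathbf E\sqrt{1-g^2}-K\|\chi_f-\chi_g\|\Bigr).$$
If $\|\chi_f-\chi_g\|>1/K$, the expression in parentheses is negative. Otherwise Theorem 6 gives $\mathbf E\sqrt{1-g^2}\le\sqrt{2\,\mathrm{dist}(f,g)}\le\eta$. So the minimum is at most $\eta$, which proves item 1.

For item 2, choose $w$ to minimize $\|w_S\|^2$ subject to $\Phi(w)\le2\eta$ and $\|w_H\|^2\le K^2$. By the previous paragraph this convex program is strictly feasible. If $w_S=0$, take $\lambda=0$. Otherwise the multiplier of the first constraint is positive, and the optimality conditions give
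$$\Phi(w)=2\eta,\qquad\nabla_S\Phi(w)=-\tau w_S,\qquad\nabla_H\Phi(w)=-\tau'w_H,$$
with $\tau>0$ and $\tau'\ge0$.

Write $t=w\cdot x$, $\sigma(t)=t/\sqrt{1+t^2}$ and $g=\sigma(t)$. Then $\nabla\Phi(w)=\chi_g-\chi_f$, so
$$\hat f(i)=\hat g(i)+\tau w_i\qquad(i\in S).\tag{5}$$
Moreover $\mathbf E(1+t^2)^{-1/2}=\Phi(w)-w\cdot\nabla\Phi(w)\ge2\eta$. By Jensen's inequality, $c:=\mathbf E\sigma'(t)=\mathbf E(1+t^2)^{-3/2}\ge8\eta^3$.

Fix $i\in S$. Comparing $x$ with the point obtained by flipping $x_i$ gives
$$\hat g(i)=\frac{\mathrm{sign}(w_i)}2\int_0^{2|w_i|}\mathbf E\,\sigma'\bigl(t-z\,\mathrm{sign}(w_i)\,x_i\bigr)\,dz .$$
The integrand is positive, and it is within $z$ of $c$ because $|\sigma''|\le1$. Hence $|\hat g(i)-cw_i|\le w_i^2$. Also $\hat g(i)$ has the sign of $w_i$, so (5) gives $|\hat g(i)|\le|\hat f(i)|\le2\gamma$.

If $|w_i|\ge c/2$, integrating over $[0,c]$ alone would give $|\hat g(i)|\ge c^2/4>2\gamma$. So $|w_i|<c/2$, and therefore $|\hat f(i)|\ge|\hat g(i)|\ge c|w_i|/2$. With $\lambda=1/(c+\tau)\le\eta^{-3}$, equation (5) yields
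$$|\lambda\hat f(i)-w_i|=\lambda|\hat g(i)-cw_i|\le w_i^2/c\le8\gamma|\hat f(i)|/c^3 .$$
Since $\|\chi_f\|\le1$, we get $\|\lambda(\chi_f)_S-w_S\|\le8\gamma/c^3\le\eta/2$. The Lipschitz bound on $\Psi_f$ finishes the proof. ∎

### 5.2 Proof of Theorem 1.

**Theorem 17 (Main).** *There is a function $\kappa(\epsilon)=2^{-O(\log^3(1/\epsilon))}$ with the following property. For all $n$ and $0<\epsilon\le1/2$, there is a uniform circuit of depth $O(\log n)+\mathrm{polylog}(1/\epsilon)$ and size $\tilde O(n)+\mathrm{poly}(1/\epsilon)$. Its input is a vector $\alpha\in\mathbb R^{n+1}$, of which it reads $O(\log(n/\kappa(\epsilon)))$ bits per entry. If $\|\alpha-\chi_f\|\le\kappa(\epsilon)$ for an LTF $f$, it outputs $v^*\in\mathbb Z^{n+1}$ with*
$$\Pr[f(x)\ne\mathrm{sign}(v^*\cdot x)]\le\epsilon\qquad\text{and}\qquad\|v^*\|\le\sqrt n\cdot2^{O(\log^3(1/\epsilon))}.$$

By the simulation of depth by space [Bor77], the same output can be computed with work space $O(\log n)+\mathrm{polylog}(1/\epsilon)$.

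*Proof.* We may assume that $\epsilon$ is a power of two. Set $\eta=\epsilon/256$, $\gamma=\eta^{10}$ and $N=\gamma^{-2}$. Take an integer $K=2^{O(\log^3(1/\epsilon))}$ as in Lemma 16, and put
$$K'=K+3\eta^{-3},\qquad\kappa=\frac{\epsilon}{6400\,K'(5N+1)},\qquad \kappa(\epsilon)=\kappa/2.$$
After truncating the input, we have $\|\alpha-\chi_f\|\le\kappa\le\gamma/2$.

*Replacing the small coordinates.* Let $S=\{i\ge1:|\alpha_i|\le\gamma\}$ and $H=\{0,\dots,n\}\setminus S$. Since $\|\alpha\|\le2$, we have $|H|\le4N+1$. Let $\nu=\|\alpha_S\|$. Compute integer multiples $\nu'>0$ and $z$ of $\gamma$ with $|\nu'-\nu|\le2\gamma$ and $|z-\nu^2|\le\gamma$. With new uniform signs $y_1,\dots,y_N$, define
$$Z=\alpha_S\cdot x_S,\qquad Z'=\gamma\nu'(y_1+\dots+y_N),\qquad z'=\max(0,z-8\gamma).$$
The variances of $Z$ and $Z'$ are $\nu^2$ and $\nu'^2$. Fact 7 and the triangle inequality give $W_1(Z,Z')\le\gamma+2\gamma+3\gamma$. Fix a coupling of $x_S$ and $y$, independent of $x_H$, with $\mathbf E|Z-Z'|\le6\gamma$.

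Since $\mathbf E[fZ]=\alpha_S\cdot(\chi_f)_S$ is within $2\gamma$ of $z$, we have
$$\mathbf E[fZ]-z'\le10\gamma,\qquad\text{and}\qquad\mathbf E[fZ]-z'\ge6\gamma\ \text{ if }z'>0.\tag{6}$$

*A smaller instance with known Chow parameters.* Consider the bounded functions $f_0=\mathbf E[f\mid x_H]$ and $f_1=\mathbf E[f\mid x_H,Z']$ of $(x_H,y)$. Both are symmetric in $y$, and both have the same Chow parameters as $f$ on $H$. We have $\mathbf E[f_0Z']=0$. If $z'>0$, then $\mathbf E[f_1Z']=\mathbf E[fZ']\ge z'$ by (6). So some convex combination $f'$ of $f_0$ and $f_1$ has $\mathbf E[f'Z']=z'$.

The Chow parameter of $f'$ at each $y_j$ is exactly $\gamma z'/\nu'$. We therefore know $\chi_{f'}$ to within $\kappa$, and to within $2\kappa$ after truncation to $O(\log(1/\kappa))$ bits per entry. The algorithm never evaluates $f'$.

*Comparing the losses.* Let $F(w_H,\lambda)$ be the loss for $f$ of the form $w_H\cdot x_H+\lambda Z$. Let $F'(w_H,\lambda)$ be the loss for $f'$ of the form $w_H\cdot x_H+\lambda Z'$. For $\lambda\ge0$, the difference $F'-F$ is within $6\gamma\lambda$ of $\lambda(\mathbf E[fZ]-z')$, because $\ell$ is $1$-Lipschitz. By (6),
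$$F'\le F+16\gamma\lambda,\qquad\text{and}\qquad F\le F'\ \text{ if }z'>0\text{ or }\lambda=0.\tag{7}$$

Take $(w_H,\lambda)$ from Lemma 16(2). Then
$$F'(w_H,\lambda)\le3\eta+2\kappa\lambda+16\gamma\lambda\le4\eta=(\epsilon/2)/32,$$
and the corresponding vector has norm at most $K'$. So Theorem 5 applies to $f'$, with accuracy $\epsilon/2$, norm bound $K'$ and dimension at most $5N+1$. Here $b=O(\log^3(1/\epsilon))$. In depth $\mathrm{polylog}(1/\epsilon)$ and size $\mathrm{poly}(1/\epsilon)$, we obtain $v$ with $\Psi_{f'}(v)\le\epsilon/2$ and $\|v\|\le2^{O(\log^3(1/\epsilon))}$.

*Returning to $f$.* Modify $v$ in three steps, none of which increases the loss or the norm.

1. Average the weights of the $y_j$, using convexity and the symmetry of $f'$. The form becomes $v_H\cdot x_H+\lambda Z'$.
2. Replace $\lambda$ by $|\lambda|$, using $z'\ge0$ and the symmetry of the law of $Z'$.
3. If $z'=0$, replace $\lambda$ by $0$. In this case $F'$ is even and convex in $\lambda$.

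By (7), the vector $w=(v_H,\lambda\alpha_S)$ has $\Psi_f(w)\le\epsilon/2$. Since $\lambda\nu'\le\|v\|$, it has norm at most $3\|v\|/\gamma$. Compute $w$ to Euclidean error $\epsilon/4$ on a dyadic grid of mesh $\Theta(\epsilon/\sqrt n)$. The rounded vector has loss at most $\epsilon$, so by Fact 10(2) its LTF errs with probability at most $\epsilon$. Dividing by the mesh gives $v^*$.

*Cost.* Squaring and summing the entries of $\alpha_S$, and later multiplying them by $\lambda$, take depth $O(\log(n/\epsilon))$ and size $n\,\mathrm{polylog}(n/\epsilon)$. To gather the coordinates in $H$, sort the one-bit keys $\mathbf 1\{i\in H\}$ by a network of depth $O(\log n)$ [AKS83], carrying the entries along. The weights $v_H$ return through the same switches. We include one copy of the circuit of Theorem 5 for each possible value of $|H|$. Finally, $n\,\mathrm{polylog}(n/\epsilon)\le\tilde O(n)+\mathrm{poly}(1/\epsilon)$, as one sees by comparing $n$ with $1/\epsilon$. ∎

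## 6 Applications to learning theory

### 6.1 The 1-RFA model.

In this model the learner sees the label and one chosen coordinate of each example. By Hoeffding's inequality, averaging $\tilde O(n^2)\cdot2^{O(\log^3(1/\epsilon))}$ observations estimates $\chi_f$ to within $\kappa(\epsilon)$ with probability $9/10$. Averaging has logarithmic depth. Theorem 17 therefore gives a proper learner with the sample bound of [DDFS14] and depth $O(\log n)+\mathrm{polylog}(1/\epsilon)$.

### 6.2 Learning from polynomially many examples.

*Proof of Theorem 2.* Put $\epsilon'=\epsilon/2$. Apply Lemma 16(1) with $\eta=\epsilon'/3200$ to obtain $K=2^{O(\log^3(1/\epsilon))}$ and a vector $w^\circ$. Let $J=\lceil\log_2(dK)\rceil$ and $\zeta=\epsilon'/(128dJ)$. Choose an integer $T=O(\log(1/\zeta))$ for which the uniform distribution is $(T,\zeta/2)$-tame.

Let $\mu$ be the empirical distribution of $\mathrm{poly}(n/\epsilon)$ examples. Each of the following holds with probability at least $0.99$.

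- The loss of $w^\circ$ under $\mu$ is at most $\epsilon'/32$. This is Markov's inequality, since the loss is pointwise nonnegative.
- The distribution $\mu$ is $(T,\zeta)$-tame. Indeed, $(|p(x)|-T)_+$ is bounded by $d$ and is $d$-Lipschitz in the coefficients of $p$, of which there are at most $d^2$. Apply Hoeffding's inequality with deviation $\zeta/4$ on a net of mesh $\zeta/(4d)$.
- Every LTF has true error at most its empirical error plus $\epsilon/2$, since LTFs have VC dimension at most $d$.

Run SubspaceReconstruct under $\mu$ with accuracy $\epsilon'$. Apart from tameness, its analysis used the uniform distribution only in Lemmas 13 and 14. Lemma 14 is now immediate: take $\theta=1$ and evaluate the pair of $w$ on the sample. The vector $\chi_f$ is also computed from the sample. It remains to replace Lemma 13, which we do by outlier removal in the manner of [BFKV96].

Let $\beta=\mathbf E\phi\ge\epsilon'/8$ and $\phi_0=\phi$. For $0\le j<J$, put
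$$M_j=\mathbf E[\phi_jxx^{\mathsf T}]/\beta+I/K^2,\qquad\phi_{j+1}=\phi_j\cdot\mathbf 1\{x^{\mathsf T}M_j^{-1}x\le2dJ\}.$$
Since $\mathbf E[\phi_j\,x^{\mathsf T}M_j^{-1}x]\le\beta d$, each step removes mass at most $\beta/(2J)$. Hence $\mathbf E\phi_J\ge\beta/2$.

Fix $w$ with $\|w\|\le K$ and let $A=\mathbf E_\phi[\ell(w\cdot x)]$. Let $r_j$ be the maximum of $\ell(w\cdot x)$ over sample points with $\phi_j(x)>0$. Then $w^{\mathsf T}M_jw\le r_jA+1\le2r_jA$. By Cauchy–Schwarz, $r_{j+1}^2\le4dJA\,r_j$. Since $r_0\le2^J$, iterating gives
$$r_J\le4dJA\cdot(2^J)^{2^{-J}}\le8dJA.$$

Let $\Sigma=\mathbf E_{\phi_J}[xx^{\mathsf T}]$. By (1), $\|\Sigma-I\|_F\le3T$ and
$$\|\Sigma w\|\le\frac{T\beta A+\zeta r_J}{\beta/2}\le3TA .$$
So Lemma 12 gives a subspace that $(4qT,K)$-captures $\phi$. The extra cost is $J$ successive matrix inversions.

The proof of Theorem 5 now gives the claimed size and depth. By Fact 10(2) the output has empirical error at most $\epsilon/2$, and hence true error at most $\epsilon$. ∎

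## 7 Conclusions and Open Problems

An LTF can be reconstructed from its Chow parameters inside an adaptively chosen space of $\mathrm{polylog}(1/\epsilon)$ dimensions. This makes the problem solvable in polylogarithmic depth and space. Several questions remain.

- Can the depth be reduced to $O(\log^2(n/\epsilon))$ with polynomial work?
- What is the smallest possible exponent of $1/\epsilon$ in the work?
- Can Theorem 2 be made to tolerate noise, with the error guarantees of [CKSV25] or [DIM26]?

## Appendix A. Proof of Lemma 9

After an affine change, we may consider $S=\sum_{i=1}^na_i\omega_i$ with $\omega$ uniform on $\{0,1\}^n$. Let $\mathcal R$ be its range and let $k=\ln(1/\rho)$. We show that $\ln|\mathcal R|\le202k$.

Write $\mathbb H$ for entropy and $\mathbb I$ for mutual information, in nats. Entropy is lower semicontinuous, so upper bounds for partial sums pass to the almost surely finite sums below. For independent copies of $X$ and $Y$, put
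$$\mathcal D(X\mid Y)=\mathbb H(X+Y)-\mathbb H(Y)=\mathbb I(X;X+Y).$$
Then $\mathbb H(X)\le\mathbb H(Y)+\mathcal D(X\mid Y)$, and $\mathcal D$ is unchanged when both arguments are multiplied by the same nonzero number. We use three standard entropy inequalities (compare [Tao10]). In them, $Y$, $Y'$ and $(X,X')$ are independent.

- **(D1)** $\mathcal D(X\mid Y+Y')\le\mathcal D(X\mid Y)$, by data processing.
- **(D2)** $\mathcal D(X+X'\mid Y+Y')\le\mathcal D(X\mid Y)+\mathcal D(X'\mid Y')$, *even if $X$ and $X'$ are dependent*. Indeed, the left side is at most $\mathbb I(X,X';X+Y,X'+Y')=\mathbb H(X+Y,X'+Y')-\mathbb H(Y)-\mathbb H(Y')$.
- **(D3)** If $X$ and $X'$ are independent, then $\mathcal D(X\mid Y)\le\mathcal D(X+X'\mid Y)\le\mathcal D(X\mid Y)+\mathcal D(X'\mid Y)$. This follows from (D1), since the middle term equals $\mathcal D(X\mid Y)+\mathcal D(X'\mid X+Y)$.

**Step 1: $\mathbb H(S)\le2k$.** As in [NPSW21, JSS21], we compare with a point of the largest fiber. Let $y$ be uniform on that fiber and independent of $\omega$, and let $J=\{i:\omega_i=y_i\}$. Then $\mathbb H(\omega,J)=2n\ln2-k$. So $\mathbb H(\omega\mid J)\ge n\ln2-k$, and $\mathbb I(S;J)\le\mathbb I(\omega;J)\le k$.

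Since $a\cdot y$ is constant, $J$ determines $\sum_{i\in J}a_i\omega_i-\sum_{i\notin J}a_i\omega_i$. Given $J$, the sum $S$ is therefore a function of $\omega_J$ and also a function of $\omega_{J^c}$. Hence
$$\mathbb H(S\mid J)\le\mathbb I(\omega_J;\omega_{J^c}\mid J)\le n\ln2-\mathbb H(\omega\mid J)\le k .$$

**Step 2: geometric coefficients.** Let $\mathrm{Geo}(q)$ give mass $(1-q)q^j$ to each integer $j\ge0$. We use two properties of this law.

- Its binary digits are independent, and digit $j$ equals one with probability $q^{2^j}/(1+q^{2^j})$.
- It is compound Poisson, with jumps of size $j$ at rate $q^j/j$. So if $2q'\le q$, it is the sum of two copies of $\mathrm{Geo}(q')$ and a further variable, all independent.

For $m\ge1$, let $q_m=1/(2^{m+1}-1)$ and $N_m=\sum_ia_iz_i$, where the $z_i\sim\mathrm{Geo}(q_m)$ are independent. Put $F_m=\mathbb H(N_m)$ and $\delta_m=\mathcal D(N_m\mid N_m)$. Since $2q_{m+1}\le q_m$, the variable $N_m$ has two copies of $N_{m+1}$ as independent summands. Thus $\delta_{m+1}\le F_m-F_{m+1}$. Together with (D1) and (D2), this gives
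$$\delta_1\le F_1,\qquad\sum_{m\ge2}\delta_m\le F_1,\qquad\mathcal D(2N_{m+1}\mid N_m)\le2\delta_{m+1}.\tag{8}$$

We next show that $F_1\le20\,\mathbb H(S)$. For an integer $t$, let $h(t)$ be the $\ell_2$ distance between the square roots of the mass functions of $S$ and $S+t$. The triangle inequality gives $h(2^jt)\le2^jh(t)$.

Let $B_p$ be a bit with mean $p$. For a function $u\ge0$ of this bit,
$$\mathrm{Var}(u)\le\mathbf E[u^2\ln u^2]-\mathbf E[u^2]\ln\mathbf E[u^2]\le\sqrt{p(1-p)}\,(u(0)-u(1))^2 .$$
The lower bound follows by normalizing $\mathbf Eu^2=1$ and using $\ln u\ge1-1/u$. The upper bound is the two-point logarithmic Sobolev inequality [DS96, Theorem A.2], whose sharp constant $\frac{p(1-p)}{1-2p}\ln\frac{1-p}p$ is at most $\sqrt{p(1-p)}$.

Apply these bounds with $u(0)^2=\Pr[S=s]$ and $u(1)^2=\Pr[S=s-t]$, and sum over $s$. The result is
$$h(t)^2\le4\,\mathcal D(tB_{1/2}\mid S),\qquad\mathcal D(tB_p\mid S)\le\sqrt p\;h(t)^2 .$$
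By (D1),
$$\sum_i\mathcal D(a_iB_{1/2}\mid S)\le\sum_i\mathcal D\Bigl(a_i\omega_i\Bigm|\sum_{j<i}a_j\omega_j\Bigr)=\mathbb H(S).$$
So $\sum_ih(a_i)^2\le4\,\mathbb H(S)$. Now expand the coefficients of $N_1$ in binary. As $q_1=1/3$, (D3) gives
$$F_1\le\mathbb H(S)+\Bigl(\sum_{j\ge0}4^j\,3^{-2^{j-1}}\Bigr)\sum_ih(a_i)^2\le20\,\mathbb H(S),$$
because the series in parentheses is less than $4.6$.

**Step 3: the whole range.** Choose a random $x\in\{0,1\}^n$ such that $a\cdot x$ is uniform on $\mathcal R$. Independently of $x$, let $G_1,\dots,G_n$ be independent with $\Pr[G_i=m]=2^{-m-1}$ for $m\ge0$. Put
$$W=\sum_ia_i\,(2^{G_i}-x_i).$$
Then $\ln|\mathcal R|=\mathbb H(W\mid G)\le\mathbb H(W)$.

Digit $m$ of $2^{G_i}-x_i$ is $\mathbf 1\{G_i=m\}$ if $x_i=0$, and $\mathbf 1\{G_i>m\}$ if $x_i=1$. In both cases it has mean $2^{-m-1}$. So $W=\sum_{m\ge0}2^mV_m$, where each $V_m$, taken alone, is a combination of the $a_i$ with independent bits of mean $2^{-m-1}$.

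In particular, $V_0$ has the law of $S$. For $m\ge1$, the lowest digit of $\mathrm{Geo}(q_m)$ has mean $2^{-m-1}$. So $V_m$ has the law of an independent summand of $N_m$, and (D3) gives $\mathcal D(V_m\mid N_m)\le\delta_m$.

Let $Y=\sum_{m=1}^M2^mN_m$, with independent terms. Adding the terms in order and using (D1) and (8), we get
$$\mathbb H(Y)\le F_1+\sum_{m\ge1}\mathcal D(2N_{m+1}\mid N_m)\le3F_1 .$$
By (D2) and (8),
$$\mathbb H\Bigl(\sum_{m=1}^M2^mV_m\Bigr)\le\mathbb H(Y)+\sum_{m=1}^M\mathcal D(V_m\mid N_m)\le5F_1 .$$
Letting $M\to\infty$, we conclude that $\ln|\mathcal R|\le\mathbb H(S)+5F_1\le101\,\mathbb H(S)\le202k$. ∎
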